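# EXACT CONFIDENCE LIMITS FOR CENSORED DATA AND THE GENERALIZED PÓLYA-URN SCHEME RUN BACKWARDS

Claude

*Autonomous unpublished manuscript*

> The generalized Pólya-urn scheme of Walker and Muliere, with its urns nested along a tree, is filled with censored observations and sampled without replacement. The resulting runs of successes and failures give an explicit confidence limit for the probability of an event. Under independent censoring, which may depend in an unknown way on an individual's own discrete history, the limit has at least its nominal coverage for every sample size and every distribution. The same holds for any linear contrast of event probabilities, one from each of several independent samples. Examples are survival probabilities, cumulative incidences, their differences between treatment arms, and the g-formula for a binary outcome with finitely many covariate histories. When every risk set holds a fixed fraction of the sample and the variance is nondegenerate, the limit, with a fixed positive tuning constant and at confidence levels above one half, differs from the efficient large sample limit by $o(n^{-1/2})$.

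*AMS 2020 subject classifications.* Primary 62G15; secondary 62N01, 60G09.

*Key words and phrases.* Beta-Stacy process, competing risks, finite sample coverage, generalized Pólya-urn scheme, g-formula, Kaplan–Meier estimator, Stein's method.

## 1. Introduction.

Walker and Muliere (1997) showed that inference from right censored data under a beta-Stacy prior is governed by a row of urns, one for each time point. They closed by suggesting that each urn could in turn be replaced by a row of urns. Nesting of this kind produces a tree. A tree describes much more than a lifetime, since its branches can record causes of death, intermediate events and covariates on which later censoring depends.

The frequentist justification for such inference is asymptotic [Hjort (1990), Lo (1993), Kim and Lee (2004)]. Without censoring, the probability of an event has the confidence limits of Clopper and Pearson (1934), which are explicit, asymptotically efficient and *exact*. Here and below, exact means that coverage is at least nominal for every sample size. With censoring, the other transition probabilities and the whole censoring mechanism enter as nuisance parameters.

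This paper shows that the ur/ns themselves supply limits with all three properties. The drawn balls are to be discarded instead of reinforced. There are two main results.

1. The resulting limit is exact for every event, every tree, any number of independent samples and every independent censoring mechanism (Theorem 1). The censoring probabilities need not be known or bounded away from one.
2. If all risk sets are of order $n$, the variance is nondegenerate and the tuning constant is positive, a limit at level above one half equals the limit based on Greenwood's variance up to $o(n^{-1/2})$ (Theorem 2). Exactness then costs nothing to first order.

The closest earlier work is the beta product confidence procedure of Fay, Brittain and Proschan (2013) for one survival probability, whose limits are quantiles of beta-Stacy posteriors. They proved its coverage without censoring and under progressive type II censoring, and supported the general case by simulation. Cui and Hannig (2019) give a related fiducial method with an asymptotic theory. Fay, Mateja and Grieco (2026) compare two survival probabilities by the melding method of Fay, Proschan and Brittain (2015). The inequality of Bitouzé, Laurent and Massart (1999) holds in finite samples, but it involves the censoring distribution and does not give efficient pointwise limits.

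For an uncensored bounded mean, exact and efficient limits are known. See Romano and Wolf (2000), the proof by Vlassis and Thomas (2026) of the conjecture of Gaffke (2005), and Ming, Ramdas, Shen, Wang and Waudby-Smith (2026). We know of no published explicit procedure proved to be both exact and efficient for a difference of survival probabilities under arbitrary censoring, for a cumulative incidence, or under history-dependent censoring.

Three ideas in the proof are borrowed. The first is the difference equation of Stein (1972), with size biasing as in Goldstein and Rinott (1996). The second is the redistribution of censored observations of Efron (1967). The third is the use of elementary symmetric polynomials as test statistics [Gaffke (2005), Ming et al. (2026)]; our run probabilities reduce to these for one uncensored sample.

The results concern probabilities of events. They do not give efficient limits for general means, such as the restricted mean survival time. They do not cover delayed entry, or censoring that depends on the outcomes of other individuals. The limit is not itself a posterior quantile, and we make no claim about the finite sample coverage of credible intervals.

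Section 2 defines the scheme and the limit, and Section 3 proves exactness. Section 4 passes to continuous time and contains a closed form and a numerical example. Section 5 treats large samples.

## 2. Definition of the scheme.

**2.1. *The model.*** There are $S\ge1$ samples. Each has its own finite rooted tree with at least one edge. Nodes that are not leaves are called *inner*. Every individual follows a random path from the root of its tree to a leaf. The paths are independent, and those in sample $s$ have a common unknown law $P_s$ on the leaves.

Individual $i$ also has a random set $C_i$ of inner nodes. Its path is observed until it first enters a node of $C_i$, where it is censored. We make one assumption.

$$\text{The family } (C_i) \text{ is independent of the family of paths.} \tag{1}$$

The joint law of the $C_i$ is arbitrary and unknown. Fix positive weights $\pi_s$ with sum one, and a set $B$ of leaves. The parameter is
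$$\theta=\sum_{s}\pi_sP_s(B).$$

REMARK 1. Suppose that an individual who reaches $v$ drops out there with an unknown probability $\gamma_v$, whatever its future path. This is the case of (1) in which $C_i$ contains each $v$ independently with probability $\gamma_v$. Since $v$ records the whole history, dropout may depend on that history in any way. If departure from a treatment regime is counted as dropout, then $\theta$ is the g-formula of Robins (1986) for a binary outcome.

For a node $w$ other than a root, let $a_w$ be the number of individuals seen to enter $w$. For an inner node $v$, let $m_v$ be the number seen to leave it. Thus $m_v$ is the sum of $a_w$ over the children $w$ of $v$, and
$$m_v\le a_v\quad\text{for every inner node } v \text{ other than a root.} \tag{2}$$
An array $x=(a_w)$ of nonnegative integers satisfying (2) is called a *table*. The observed table is denoted by $X$.

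**2.2. *The reversed scheme.*** Given a table $x$, put an urn at each inner node $v$, holding $a_w$ balls of color $w$ for each child $w$.

DEFINITION 1. A *pass* is made as follows.

1. Go to the root of tree $s$ with probability $\pi_s$.
2. Draw a ball from the urn at the current node, discard it, and move to the child that it names.
3. Repeat step 2 until a leaf or an empty urn is reached.

The pass *succeeds* if it ends at a leaf in $B$, *fails* if it ends at another leaf, and *stalls* if it meets an empty urn.

Write $(a)_k=a(a-1)\cdots(a-k+1)$. The probability that the first $k$ passes end at the leaves $e_1,\dots,e_k$ is
$$q(e_1,\dots,e_k;x)=\prod_s\pi_s^{\nu_s}\prod_{v\text{ inner}}\frac{\prod_{w\text{ child of }v}(a_w)_{\nu_w}}{(m_v)_{\nu_v}}. \tag{3}$$
Here $\nu_s$ counts the $e_j$ in tree $s$, $\nu_v$ counts those whose path contains $v$, and $0/0=0$. The expression is symmetric in $e_1,\dots,e_k$. For one sample of lifetimes, replacing falling by rising factorials gives the posterior urn scheme of Walker and Muliere (1997, Section 5) with vanishing prior parameters.

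If $q(e;x)>0$, let $x-e$ be the table left by a pass ending at $e$. Terms involving $x-e$ are omitted when $q(e;x)=0$.

Let $U_k(x)$ be the probability that the first $k$ passes all succeed, and $V_k(x)$ the probability that they all fail, with $U_0=V_0=1$. Let $Y_k(x)$ be the probability that the first $k$ fail and the next stalls. All three vanish for large $k$. The quantity $\hat\theta(x)=U_1(x)$ is the nonparametric maximum likelihood estimate of $\theta$, with unidentified mass placed outside $B$.

**2.3. *The limit.*** For $0<\mu<1$ put
$$G(x)=\sum_{k\ge0}\frac{U_k(x)}{\mu^{k+1}},\qquad H(x)=\sum_{k\ge0}\frac{V_k(x)}{(1-\mu)^{k+1}},\qquad D(x)=\sum_{k\ge0}\frac{Y_k(x)}{(1-\mu)^{k+1}}.$$
Fix a constant $c\ge0$ before seeing the data.

DEFINITION 2. If $\hat\theta(x)>0$ and $D(x)\le c\{\hat\theta(x)-\mu\}$, let
$$p(\mu;x)=\max_{e\in B:\ q(e;x)>0}\ \frac{H(x-e)+c}{G(x-e)+H(x-e)+c}. \tag{4}$$
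Otherwise let $p(\mu;x)=1$. For $0<\alpha<1$, the lower confidence limit is
$$L_\alpha(x)=\sup\{\mu\in(0,1):p(\mu;x)\le\alpha\},$$
with $\sup\emptyset=0$. The upper limit is one minus the lower limit for the complement of $B$.

As $\mu$ increases, $G$ decreases while $H$ and $D$ do not. Hence $p(\mu;x)$ is nondecreasing in $\mu$.

REMARK 2. The constant $c$ serves only to absorb stalling. One may take $c=0$ when $D$ vanishes, as in Section 4.2, and $c=1$ otherwise. If some urns are empty or nearly so, the condition on $D$ can make the limit very conservative. Under the conditions of Theorem 2, $D$ is negligible.

## 3. Finite sample coverage.

Fix $\mu$. For a function $g$ on tables define
$$\mathcal Ag(x)=\sum_{e\in B}q(e;x)\,g(x-e)-\mu g(x).$$
We shall find a function $g$ such that $\alpha+\mathcal Ag$ dominates the indicator of $\{p(\mu;\cdot)\le\alpha\}$, while $E\mathcal Ag(X)\le0$ whenever $\theta\le\mu$. Section 3.1 prepares the first property and Section 3.2 the second.

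**3.1. *Properties of the runs.***

LEMMA 1. *On every table, $\mathcal AG=-1$, $\mathcal AH=1-D$ and $\mathcal A1=\hat\theta-\mu$.*

PROOF. Conditioning on the first pass gives $\sum_{e\in B}q(e;x)U_k(x-e)=U_{k+1}(x)$. Hence $\mathcal AG=(\mu G-1)-\mu G=-1$.

Similarly, $\sum_{e\in B}q(e;x)V_k(x-e)$ is the probability of a success followed by $k$ failures. By the symmetry of (3), this equals the probability of $k$ failures followed by a success, which is $V_k-V_{k+1}-Y_k$. Summing over $k$,
$$\mathcal AH=H-\{(1-\mu)H-1\}-D-\mu H=1-D.$$
The last identity is immediate. □

LEMMA 2. *Let $q(e;x)>0$. If $e\in B$, then for all $k$,*
$$U_k(x-e)\le U_k(x)\quad\text{and}\quad V_k(x-e)\ge V_k(x).$$

PROOF. Let $u_v(k)$ be the probability that $k$ successive passes started at $v$ all succeed. It is nonincreasing in $k$, and for inner $v$ it vanishes when $k>m_v$. Define
$$F_{v,a}(z)=\sum_k\binom ak u_v(k)z^k .$$
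At a leaf, $F_{v,a}=(1+z)^a$ if $v\in B$, and $F_{v,a}=1$ otherwise. The numbers of passes sent from an inner node to its children are multivariate hypergeometric. Therefore
$$F_{v,m_v}=\prod_{w\text{ child of }v}F_{w,a_w}. \tag{5}$$
If $o_s$ is the root of tree $s$, then
$$\sum_kU_k\frac{z^k}{k!}=\prod_s\sum_ku_{o_s}(k)\frac{(\pi_sz)^k}{k!}. \tag{6}$$

Use primes for the table $x-e$, and write $\preceq$ for the coefficientwise order. We claim that, for every $v$ on the path to $e$,
$$(1+z)F'_{v,a-1}\preceq F_{v,a} \tag{7}$$
for all $a\ge m_v$, or for all $a\ge1$ when $v=e$. At $e$ there is equality.

Let $v$ be inner, and suppose that the claim holds at its child $w$ on the path. By (2) it applies with $a=a_w$. Multiplying by the unchanged factors in (5) gives (7) at $v$ for $a=m_v$. In terms of coefficients, (7) reads
$$u'_v(k)+\frac ka\{u'_v(k-1)-u'_v(k)\}\le u_v(k),\qquad 1\le k\le a. \tag{8}$$
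For $k\le m_v$ the left side is nonincreasing in $a$. For $k>m_v$ it is zero, because $m'_v=m_v-1$. So (7) holds for all $a\ge m_v$, and the claim follows by induction. At the root, (8) gives $u'\le u$, and (6) gives the first assertion.

For the second assertion, define $u_v$ and $F_{v,a}$ with failures in place of successes. The claim is now $F'_{v,a-1}\succeq F_{v,a}$, that is,
$$(1-k/a)\,u'_v(k)\ge u_v(k),\qquad 0\le k\le a.$$
At $e$ both polynomials equal one. As before, (5) carries the claim from the child to $v$ with $a=m_v$. Increasing $a$ preserves it, since the left side does not decrease and the right side vanishes for $k>m_v$. Hence $u'\ge u$ at the root, and (6) completes the proof. □

REMARK 3. Relations (5) and (6) give all the $U_k$ and $V_k$ by multiplication of polynomials, and Lemma 1 then gives $D$. So $p(\mu;x)$ requires a number of arithmetic operations that is polynomial in the numbers of individuals and nodes.

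**3.2. *The effect of censoring.*** To *thin* the data at an inner node $v$ with $m_v\ge1$, choose uniformly one of the individuals seen to leave $v$, and erase its path beyond $v$. The law of the new table $x'$ depends only on the old table $x$ and on $v$.

DEFINITION 3. A nonnegative function $g$ on tables is *superharmonic* if $Eg(x')\le g(x)$ for every $x$ and every such $v$.

Nonnegative linear combinations and minima of superharmonic functions are superharmonic.

LEMMA 3. *The function $q(e_1,\dots,e_k;\cdot)$ is superharmonic. Consequently so are $G$ and $H$.*

PROOF. Let $h_v$ be the product of the factors in (3) that belong to $v$ and to the inner nodes below it, with $h_v=1$ at a leaf. Thinning at $v$ changes no other factor. We prove $Eh_v(x')\le h_v(x)$ by induction on the height of $v$.

Condition on the child $w$ entered by the chosen individual. The subtrees of the other children are unchanged. If the individual does not leave $w$, then $h_w$ is unchanged too. If it does, it is uniform among those who leave $w$, and the induction hypothesis applies. Thus the conditional mean of $h_w(x')$ is at most $h_w(x)$.

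The factor at $v$ itself depends only on $w$. It is the probability of a prescribed sequence of $\nu_v$ draws after one random ball has been discarded. Its mean is its old value if $\nu_v<m_v$, and zero otherwise. □

The next lemma is the only place where the sampling model is used. It shows that removing a pass from the data acts, on average, like further censoring.

LEMMA 4. *Assume* (1). *If $g$ is superharmonic and $e$ is a leaf of tree $s$, then*
$$E\{q(e;X)\,g(X-e)\}\le\pi_sP_s(e)\,Eg(X).$$

PROOF. Condition on the sets $C_i$ and treat them as fixed. Generate the paths from independent variables $\xi_{i,v}$, where $\xi_{i,v}$ is the child that individual $i$ would choose at $v$. Let $W_v$ be the set of individuals seen to leave $v$.

*Step 1: a relay.* Choose a *carrier* uniformly from $W_{o_s}$ and follow its observed path. If it is censored at $v$, choose a new carrier uniformly from $W_v$ and continue. Stop at a leaf, or when the set to be sampled is empty.

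Given the data, and given that the relay leaves $v$, its carrier on leaving is uniform on $W_v$. This follows by induction. The carrier entering $v$ is uniform among the individuals who enter $v$, and it is replaced by a uniform member of $W_v$ exactly when it is not in $W_v$. Hence the relay ends at $e$ with conditional probability $q(e;X)/\pi_s$.

*Step 2: summing over carriers.* Order the nodes on the path from $o_s$ to $e$. For a sequence of individuals $\mathbf i=(i_1,\dots,i_J)$ from sample $s$, put $v_1=o_s$. Let $v_{j+1}$ be the first node of this path that belongs to $C_{i_j}$, or $e$ if there is none. Call $\mathbf i$ *admissible* if
$$v_1<v_2<\dots<v_{J+1}=e.$$
This is a nonrandom condition, and it forces the $i_j$ to be distinct. Note also that
$$i_j\notin W_{v_l}\quad\text{for } j<l\le J, \tag{9}$$
whatever the path of $i_j$, since $i_j$ cannot be seen to leave $v_{j+1}$.

For admissible $\mathbf i$, let $M_{\mathbf i}$ be the event that $\xi_{i_j,u}$ points towards $e$ for every $j$ and every node $u$ with $v_j\le u<v_{j+1}$. This event prescribes one choice at each inner node of the path, so its probability is $P_s(e)$. Put
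$$\omega_{\mathbf i}=\prod_{j=1}^J\frac{1\{i_j\in W_{v_j}\}}{|W_{v_j}|},$$
with $0/0=0$. Let $X^{\mathbf i}$ be the table obtained by adding $v_j$ to $C_{i_j}$ for each $j$.

Given the data, the relay uses the carriers $\mathbf i$ and ends at $e$ with probability $\omega_{\mathbf i}1_{M_{\mathbf i}}$. When this is positive, $X^{\mathbf i}=X-e$.

The table $X^{\mathbf i}$ does not involve the variables defining $M_{\mathbf i}$. Neither does $\omega_{\mathbf i}$. Indeed, for $l\le j$, whether $i_j\in W_{v_l}$ depends only on choices made before $v_l$, and for $l>j$ we have (9). By independence,
$$E\{q(e;X)g(X-e)\}=\pi_s\sum_{\mathbf i}E\{\omega_{\mathbf i}1_{M_{\mathbf i}}g(X^{\mathbf i})\}=\pi_sP_s(e)\,E\sum_{\mathbf i}\omega_{\mathbf i}\,g(X^{\mathbf i}). \tag{10}$$

*Step 3: repeated thinning.* Fix the data and thin at $v_1$. The chosen individual $i_1$ determines $v_2$ as above. Thin at $v_2$, and continue in this way until $v_{j+1}=e$ or no individual is available.

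By (9), the $j$th thinning chooses uniformly from the original set $W_{v_j}$. So $\omega_{\mathbf i}$ is the probability that this procedure chooses $\mathbf i$ and stops at $e$, and the final table is then $X^{\mathbf i}$. The successive values of $g$ form a nonnegative supermartingale with a bounded number of steps. Hence
$$\sum_{\mathbf i}\omega_{\mathbf i}\,g(X^{\mathbf i})\le g(X).$$
Substitution in (10) completes the proof. □

**3.3. *The coverage theorem.***

THEOREM 1. *Assume* (1), *and fix $c\ge0$ and $0<\alpha<1$. For all trees, sample sizes, weights, sets $B$ and laws $P_s$,*
$$\Pr\{p(\mu;X)\le\alpha\}\le\alpha\qquad\text{whenever }\theta\le\mu,\ 0<\mu<1.$$
*Consequently $\Pr\{L_\alpha(X)\le\theta\}\ge1-\alpha$.*

PROOF. Put
$$g=\min\{\alpha G,\ (1-\alpha)(H+c)\}.$$
By Lemma 3, $g$ is superharmonic. Summing Lemma 4 over $e\in B$ gives
$$E\mathcal Ag(X)\le(\theta-\mu)\,Eg(X)\le0. \tag{11}$$

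Let $\lambda=g/G$, so that $0\le\lambda\le\alpha$. By Lemma 2, $\lambda(x-e)\ge\lambda(x)$ for $e\in B$. Lemma 1 then shows that, on every table,
$$\mathcal Ag(x)\ge\lambda(x)\,\mathcal AG(x)=-\lambda(x)\ge-\alpha.$$

Now suppose that $p(\mu;x)\le\alpha$. By (4), $g$ equals $(1-\alpha)(H+c)$ at every table $x-e$ with $e\in B$ and $q(e;x)>0$. At $x$ itself, $g$ is at most $(1-\alpha)(H+c)$. Lemma 1 and the condition on $D$ give
$$\mathcal Ag(x)\ge(1-\alpha)\big[1-D(x)+c\{\hat\theta(x)-\mu\}\big]\ge1-\alpha.$$

Thus $1\{p(\mu;x)\le\alpha\}\le\alpha+\mathcal Ag(x)$ for every $x$. Taking expectations and using (11) proves the first statement.

If $0<\theta<1$, then $L_\alpha>\theta$ implies $p(\theta;X)\le\alpha$, by monotonicity in $\mu$. If $\theta=0$, then $\hat\theta=0$ and $L_\alpha=0$ almost surely. The case $\theta=1$ is trivial. □

## 4. Continuous time.

**4.1. *Lifetimes and competing risks.*** Suppose that each individual has a lifetime $T>0$ and a mark $J$, such as a cause of death. These pairs are independent, and identically distributed within each sample. The censoring times are jointly independent of all the pairs. A pair is observed if $T$ does not exceed its censoring time.

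For sample $s$, fix a horizon $t_s$ and an event $E_s$ concerning $(T,J)$. We require that $E_s$ either contain $\{T>t_s\}$ or be disjoint from it. The events $\{T>t_s\}$ and $\{T\le t_s,J=1\}$ lead to the estimators of Kaplan and Meier (1958) and of Aalen and Johansen (1978).

Take a grid $0=\tau_0<\dots<\tau_K=t_s$ containing the observed censoring times below $t_s$. The tree has nodes $v_j=\{T>\tau_j\}$, and $v_K$ is a leaf. For $j<K$, the node $v_j$ has three children: $v_{j+1}$, and two leaves that split $\{\tau_j<T\le\tau_{j+1}\}$ according to $E_s$. An individual with censoring time $\tau_j<t_s$ has $C_i=\{v_j\}$.

COROLLARY 1. *Under these assumptions, the conclusions of Theorem* 1 *hold for $\theta=\sum_s\pi_sP_s(E_s)$. They give exact limits for every linear contrast $\sum_s\beta_sP_s(E_s)$ with fixed coefficients.*

PROOF. Condition on all the censoring times, observed or not, and include those below the horizon in the grid. The trees are then fixed, and Theorem 1 applies.

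It remains to check that the unobserved times do not affect $p(\mu;X)$. If nobody is seen to be censored at $v_j$, then $m_{v_j}=a_{v_j}$, and this remains true after passes are removed. The urns at $v_{j-1}$ and $v_j$ then act as a single urn, whose balls name the destinations of the individuals leaving $v_{j-1}$. Merging these urns, and then merging leaves of the same kind, preserves the law of the sequence of successes, failures and stalls. It also commutes with the removal of a pass. So $p(\mu;X)$ is unchanged.

For a contrast, omit the samples with $\beta_s=0$, take $\pi_s$ proportional to $|\beta_s|$, and replace $E_s$ by its complement when $\beta_s<0$. The contrast is then a known increasing affine function of $\theta$. □

The last step applies equally to the trees of Section 2. It covers, for instance, a treatment difference standardized over any number of strata with fixed weights. Exact confidence sets for a ratio follow by testing $P_1(E_1)-\beta P_2(E_2)=0$ for each $\beta$.

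COROLLARY 2. *Suppose that a censored sample as above is to be followed by $N$ independent individuals with the same law. Let $Z$ be the number of them for whom $E_1$ occurs. Treat them as an uncensored second sample, with $E_2$ the complement of $E_1$ and $\pi_1=\pi_2=1/2$. Then the prediction set*
$$\{z:\ p(1/2;X,z)>\alpha\}$$
*contains $Z$ with probability at least $1-\alpha$.*

PROOF. Here $\theta=1/2$, whatever the distribution. □

**4.2. *A closed form.*** Consider one sample and $\theta=\Pr(T>t)$. Let $r$ be the number of individuals known to survive beyond $t$. Let $y_1,\dots,y_d$ be the numbers at risk at the observed deaths up to $t$, with tied deaths taken one after another.

PROPOSITION 1. *If $c=0$ and $r\ge1$, then*
$$p(\mu;x)=\frac{\sum_{j\ge0}b_j}{\sum_{j\ge-r}b_j},\qquad\text{where } b_j=\mu^j\prod_{l=1}^d(y_l+j). \tag{12}$$
*Without censoring, $L_\alpha$ is the Clopper–Pearson limit.*

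PROOF. Failing passes leave at least $r$ balls in every urn, so $D=0$. Only one leaf $e$ lies in $B$. By (3), $U_k=\prod_l(1-k/y_l)$ for $k\le r$, and $U_k=0$ for $k>r$. Hence $\mu G(x)=\sum_{j=-r}^0b_j/b_0$.

Let $H_j$ be the value of $H$ after $j$ further survivors have been added to the data. Lemma 1, applied to the table with $j+1$ further survivors, gives
$$b_j\,\mu H_j=b_{j+1}(1+\mu H_{j+1}).$$
The $H_j$ are bounded, by Lemma 2, and $b_j\to0$. So $\mu H(x)=\sum_{j\ge1}b_j/b_0$.

Finally, Lemma 1 gives $\hat\theta\,G(x-e)=\mu G(x)-1$ and $\hat\theta\,H(x-e)=\mu H(x)+1$. Substitution in (4) yields (12).

Without censoring the $y_l$ are $r+1,\dots,n$. Then (12) is the probability of at least $r$ successes before failure number $d+1$, in Bernoulli trials with success probability $\mu$. This is the probability of at least $r$ successes in $n$ trials. □

**4.3. *Numerical example.*** Take the data used by Walker and Muliere (1997): deaths at 0.8, 3.1, 5.4 and 9.2 months, and censoring at 1.0, 2.7, 7.0 and 12.1 months. For $t=6$ we have $(y_1,y_2,y_3)=(8,5,4)$, $r=3$ and $\hat\theta=0.525$. Formula (12) becomes
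$$p(\mu;x)=1-\frac{(1-\mu)^4(10+36\mu+84\mu^2)}{10-4\mu},$$
so that $L_{0.05}=0.163$. The normal approximation with Greenwood's variance gives $0.189$.

Under the beta-Stacy posterior arising from a unit prior mass at $t=6$, the survival probability is a product of independent beta variables with parameters $(8,1)$, $(5,1)$, $(4,1)$ and $(3,1)$. Its 5% quantile is also $0.163$ to three decimal places.

## 5. Large samples.

Let $\rho_v$ be the probability that the first pass visits $v$, and let $f_v$ be the probability that a pass started at $v$ succeeds. Define
$$Q_v=\sum_{w\text{ child of }v}a_w(f_w-f_v)^2,\qquad\hat\sigma^2=\sum_{v\text{ inner}}\Big(\frac{\rho_v}{m_v}\Big)^2Q_v.$$
This is the delta method variance of $\hat\theta$. For one survival probability it is Greenwood's formula.

Consider a sequence of tables $x_n$, where $n\to\infty$ is the total number of balls in the root urns. The trees, the weights and $B$ may vary with $n$. Write $\hat\theta$ and $\hat\sigma$ for the values at $x_n$. Assume that, for some $\eta>0$,
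$$m_v\ge\eta n\ \text{ for every inner } v,\qquad n\hat\sigma^2\ge\eta. \tag{13}$$

Along a pass, the values $f_v$ form a martingale that ends at the indicator of success. Adding its conditional variances gives $\sum_v\rho_vQ_v/m_v\le\hat\theta(1-\hat\theta)$, and hence $\hat\sigma^2\le\hat\theta(1-\hat\theta)/(\eta n)$. So $\hat\sigma$ is of exact order $n^{-1/2}$, and $\hat\theta$ is bounded away from 0 and 1.

LEMMA 5. *Assume* (13) *and fix $K>0$. Uniformly over tables $x$ obtained from $x_n$ by removing at most $K\sqrt n$ passes, and over leaves $e$ with $q(e;x)>0$,*
$$\hat\theta(x-e)-\hat\theta(x)=O(n^{-1}),\qquad\hat\theta(x)^2-U_2(x)=\hat\sigma^2+O(n^{-3/2}).$$

PROOF. For large $n$, every urn in these tables holds at least $\eta n/2$ balls. Let $v_0,\dots,v_l=v$ be the path to an inner node. Since $m_{v_0}\ge a_{v_1}\ge m_{v_1}\ge\dots\ge m_v$, a telescoping product gives
$$1-\frac1{m_v}\le\prod_{j=1}^h\frac{1-1/a_{v_j}}{1-1/m_{v_{j-1}}}\le1,\qquad h\le l. \tag{14}$$
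Removing a pass multiplies $\rho_v$ by such a product and by at most one further factor $1+O(n^{-1})$. Thus $\rho_v/m_v$ is multiplied by $1+O(n^{-1})$, whatever the depth of $v$.

Now $\hat\theta$ is the sum over $e\in B$ of $a_e\rho_v/m_v$, where $v$ is the parent of $e$, and only one leaf count changes. This proves the first statement. Applied to subtrees, the same argument shows that each $f_v$ changes by $O(n^{-1})$.

Next put $\Gamma_v=f_v^2-u_v(2)$, with $u_v$ as in (5). It is zero at a leaf. Comparing coefficients of $z^2$ in (5) gives
$$\Gamma_v=\frac{Q_v+\sum_wa_w(a_w-1)\Gamma_w}{m_v(m_v-1)},$$
and (6) gives $\hat\theta(x)^2-U_2(x)=\sum_s\pi_s^2\Gamma_{o_s}$. Iterating the recursion and using (14),
$$\hat\theta(x)^2-U_2(x)=\{1+O(n^{-1})\}\sum_v(\rho_v/m_v)^2Q_v,$$
with the right side evaluated at $x$.

The coefficients $(\rho_v/m_v)^2$ are $O(n^{-2})$, and they differ from their values at $x_n$ by factors $1+O(n^{-1/2})$. It is therefore enough to show that removing one pass changes the $Q_v$ by a total of $O(1)$ in absolute value.

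For each inner $v$ choose a child $v^*$, inner if possible, and call the edges to the other children *side edges*. A path contains at most $1+1/\eta$ side edges. Indeed, each one except possibly the last bypasses an inner node $v^*$ entered by at least $\eta n$ individuals of $x_n$, and these groups of individuals are disjoint. Hence the numbers $N_v=\sum_{w\ne v^*}a_w$ have sum $O(n)$. With $\Delta_w=f_w-f_{v^*}$,
$$Q_v=\sum_{w\ne v^*}a_w\Delta_w^2-\frac1{m_v}\Big(\sum_{w\ne v^*}a_w\Delta_w\Big)^2.$$
Removing a pass changes this by $O(N_v/n)$, plus $O(1)$ at each of the boundedly many nodes where the pass takes a side edge. Summing over $v$ completes the proof. □

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

THEOREM 2. *Assume* (13) *and fix $c>0$. For every $z>0$,*
$$p(\hat\theta-z\hat\sigma;x_n)\to1-\Phi(z).$$
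*Consequently, for $0<\alpha<1/2$,*
$$L_\alpha(x_n)=\hat\theta-z_\alpha\hat\sigma+o(n^{-1/2}).$$

PROOF. Put $\mu=\hat\theta-z\hat\sigma$. Let $x_{(0)}$ be $x_n$ or any table $x_n-e$; all estimates are uniform in this choice. Define a Markov chain by setting $x_{(j+1)}=x_{(j)}-e$ with probability $q(e;x_{(j)})/\hat\theta(x_{(j)})$, for $e\in B$. For $k\le K\sqrt n$ and $n$ large,
$$U_k(x_{(0)})=E\prod_{j<k}\hat\theta(x_{(j)}).$$

By Lemma 5, the increments of $\hat\theta(x_{(j)})$ are $O(n^{-1})$. Their conditional means are
$$\frac{U_2(x_{(j)})}{\hat\theta(x_{(j)})}-\hat\theta(x_{(j)})=-\frac{\hat\sigma^2}{\hat\theta}+O(n^{-3/2}).$$
Orthogonality of martingale increments gives
$$\hat\theta(x_{(j)})=\hat\theta-j\hat\sigma^2/\hat\theta+R_j,\qquad ER_j^2=O(n^{-3/2}).$$
Also $\hat\theta(x_{(j)})-\mu=O(n^{-1/2})$ surely. Hence $\sum_{j<k}\log\{\hat\theta(x_{(j)})/\mu\}$ is bounded, and it differs from $zu-u^2/2$ by $O(n^{-1/4})$ in $L^2$, where $u=k\hat\sigma/\hat\theta$. Thus, uniformly for $k\le K\sqrt n$,
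$$U_k(x_{(0)})/\mu^k=\exp(zu-u^2/2)+o(1). \tag{15}$$

Lemma 2 implies $U_{k+l}\le U_kU_l$. By (15) there is $k_0$ of order $\sqrt n$ with $U_{k_0}/\mu^{k_0}\le1/2$. Therefore
$$U_k(x_{(0)})/\mu^k=O(2^{-k/k_0})\quad\text{uniformly in } k\ge0. \tag{16}$$
Together, (15) and (16) give convergence of Riemann sums:
$$\hat\sigma\,G(x_{(0)})\to\int_0^\infty e^{zu-u^2/2}\,du=\frac{\Phi(z)}{\phi(z)}.$$

The complement of $B$ has estimate $1-\hat\theta$ and the same $\hat\sigma$. The argument just given does not use the sign of $z$, so it also yields
$$\hat\sigma\,H(x_{(0)})\to\frac{\Phi(-z)}{\phi(z)},$$
and the analogue of (16) for $V_k/(1-\mu)^k$.

No pass can stall until at least $\eta n$ passes have been made, and $Y_k\le V_k$. So $D(x_n)$ is exponentially small in $\sqrt n$, and eventually $D(x_n)\le cz\hat\sigma$. Formula (4) then applies. Since $c\hat\sigma\to0$, it converges to $\Phi(-z)$. The statement about $L_\alpha$ follows from the monotonicity of $p$ in $\mu$. □

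REMARK 4. Suppose that the number of samples and the weights are fixed, that the sample sizes are proportional, that censoring is iid within each sample, and that the limiting variance is positive. Then (13) holds, for some $\eta$, with probability tending to one in each of two cases:

1. the trees are fixed, and every inner node is seen to be left with positive probability;
2. in the setting of Section 4.1, each individual has positive probability of surviving uncensored to its horizon.

In both cases $L_\alpha$ agrees to first order with the limit based on the efficient estimator $\hat\theta$ [see Andersen, Borgan, Gill and Keiding (1993), Chapter VIII], and its coverage tends to $1-\alpha$. For survival probabilities it therefore also agrees to first order with the beta-Stacy credible limit, whenever the Bernstein–von Mises theorem of Kim and Lee (2004) applies.

The restriction to events is used in Lemma 2. If each leaf carries a value in $[0,1]$, removing a pass of positive value may raise the estimated mean. Theorem 1 still gives an exact limit for the mean if a coin with that success probability is tossed at each leaf, but the coin adds variance. Whether the reversed scheme can give an exact and efficient limit for such a mean remains open.
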